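\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\step}[2]{\smallskip\noindent{\bf Step #1:} {\it #2.}}

\begin{document}

\title[Stability of a time-delayed dispersive equation]{A scale-invariant stability criterion for a nonlinear time-delayed dispersive equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the equation $u_t-\nu u_{xx}+\mu u_{xxxx}+u(x,t-\tau)u_x+a(x)u=0$ on a bounded interval with clamped ends, where $\mu>0$, $\nu\in\R$ and $a$ is bounded. Assume that the first eigenvalue $\lambda_1$ of the linear part is positive. We prove that a history of size $R$ in $L^2$ gives a solution which decays in $H^2$ at the optimal rate $\lambda_1$ whenever $\tau\le cR^{-8/5}$, with $c$ depending only on the coercivity constant of the linear part. For all such coefficients, the exponent $8/5$ is optimal for $L^2$ decay with a constant independent of the data. Moreover, for each delay there is a smooth sign-changing $a$ with $\lambda_1>0$ for which the equation has a nonzero time-periodic solution. Exponential decay for large data and small delay is also proved for the nonlinearity $u^\alpha(x,t-\tau)u_x$, $1<\alpha<6$.
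\end{abstract}

\subjclass[2020]{35B35, 35B10, 35K35, 35R10}
\keywords{Nonlinear dispersive equation, time-delay, exponential stability, periodic solutions}
\maketitle

\section{Introduction}

In equations of Burgers and Kuramoto--Sivashinsky type, the convective term $uu_x$ does not contribute to the energy balance. This cancellation is lost when the transporting velocity is delayed. The question is then how large a delay a solution of a given size can tolerate.

For the delayed Burgers equation
\[
u_t(x,t)-\nu u_{xx}(x,t)+u(x,t-\tau)u_x(x,t)=0,
\]
Liu \cite{liu} obtained exponential stability for small delays by a Lyapunov argument. Tang and Wang \cite{tw} gave another approach, based on a fixed point theorem and the comparison principle. Small-delay results with periodic boundary conditions are found in \cite{sm} for a generalized Burgers equation and in \cite{zhu} for a damped Kuramoto--Sivashinsky equation. For dispersive equations in which the delay acts through a linear feedback, see \cite{cgk,kp}.

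This article concerns the fourth-order problem
\begin{equation}\label{P}
\left\{
\begin{array}{ll}
u_t-\nu u_{xx}+\mu u_{xxxx}+\beta(u(x,t-\tau))\,u_x+a(x)u=0,& x\in(0,\ell),\ t>0,\\
u(0,t)=u(\ell,t)=u_x(0,t)=u_x(\ell,t)=0,& t>0,\\
u(x,s)=v(x,s),& x\in(0,\ell),\ s\in[-\tau,0].
\end{array}\right.
\end{equation}
Here $\ell,\mu,\tau>0$, $\nu\in\R$ and $a\in L^\infty(0,\ell)$ is real. The main case is $\beta(u)=u$, which we call the case $\alpha=1$. We also allow $\beta(u)=|u|^{\alpha-1}u$ and $\beta(u)=|u|^\alpha$ with $\alpha>1$.

The closest earlier work is that of Ammari, Chentouf and Smaoui \cite{acs1}, who treated $\alpha=1$. Their Theorem 3.2 gives exponential decay of $\|u_{xx}(t)\|_{L^2}^2$ for $\tau<\hat\tau$, provided that $\nu>0$ is small and
\[
a\in C^4,\qquad a>a_0>0,\qquad a''\le0,\qquad a^{(4)}\ge0 .
\]
For large data their proof yields $\hat\tau=O(\exp(-c\|v(0)\|_{L^2}^2))$, and the decay exponent is at most $\nu\pi^2/\ell^2$. They propose $\alpha>1$ as a problem for future work. In the sequel \cite{acs2}, which we quote from its abstract only, the same authors obtain exponential stability without interior damping by means of Schauder's theorem.

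Let $\lambda_1$ be the first eigenvalue of the linear part of \eqref{P}, and let $\kappa$ be its coercivity constant, defined in \eqref{kappa}. If $\nu\ge0$ and $a\ge0$, then $\lambda_1>0$ and $\kappa=\mu$. For $\alpha=1$ and $R=\sup_s\|v(s)\|_{L^2}$, our results are as follows.
\begin{enumerate}
\item If $\lambda_1>0$ and
\begin{equation}\label{crit}
\min\{\tau,1/\lambda_1\}\,R^{8/5}\le c\,\kappa^{3/5},
\end{equation}
where $c$ is an absolute constant, then $\|u_{xx}(t)\|_{L^2}^2=O(e^{-2\lambda_1t})$ (Theorem \ref{main}). The assumption $\lambda_1>0$ is necessary for exponential stability, and the rate is attained (Remark \ref{rem}).
\item For all coefficients with $\lambda_1>0$, the largest delay up to which every history of size at most $R$ satisfies $\|u(t)\|_{L^2}\le2e^{-\lambda_1t}\|v(0)\|_{L^2}$ is of exact order $R^{-8/5}$ as $R\to\infty$ (Corollary \ref{cor}).
\item If $c$ is replaced by a large absolute constant, then \eqref{crit} no longer implies even convergence to zero. For all $\ell,\mu,\nu,\tau$, a suitable smooth sign-changing $a$ with $\lambda_1>0$ gives a time-periodic counterexample (Theorem \ref{per}).
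\end{enumerate}
Thus the hypotheses of \cite{acs1} on $\nu$ and $a$ reduce to one necessary condition, and the exponentially small delay threshold becomes a power law. Theorem \ref{main} also covers $\alpha>1$. It allows arbitrarily large data when $\alpha<6$ and the delay is small.

As in \cite{liu,acs1}, we express the energy defect through $u(t)-u(t-\tau)=\int_{t-\tau}^tu_t$ and use a continuation argument. The new point is that the defect is not estimated in absolute value. Its leading part is a dissipative term plus an exact time derivative. This produces a functional of Lyapunov--Krasovskii type whose error terms respect the scaling of the equation.

Section 2 contains the functional setting and the well-posedness result. The stability theorem is proved in Section 3, and its optimality is the subject of Section 4. Section 5 lists the questions left open.

\section{Well-posedness of the problem}

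Let $I=(0,\ell)$ and $V=H_0^2(I)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. For $\varphi\in V$ we have the elementary inequalities
\begin{equation}\label{gn}
\|\varphi_x\|^2\le\|\varphi\|\|\varphi_{xx}\|,\qquad
\|\varphi\|_\infty^2\le\|\varphi\|\|\varphi_x\|,\qquad
\|\varphi_x\|_\infty^2\le\|\varphi_x\|\|\varphi_{xx}\|.
\end{equation}
In particular, $\|\varphi\varphi_x\|\le\|\varphi\|^{5/4}\|\varphi_{xx}\|^{3/4}$.

The operator $A=\mu\partial_x^4-\nu\partial_x^2+a$ with domain $H^4(I)\cap V$ is self-adjoint and bounded below, and has compact resolvent. Its quadratic form is
\[
Q(\varphi)=\int_I\big(\mu\varphi_{xx}^2+\nu\varphi_x^2+a\varphi^2\big)\,dx,\qquad\varphi\in V.
\]
We set
\begin{equation}\label{kappa}
\lambda_1=\min_{\varphi\in V\setminus\{0\}}\frac{Q(\varphi)}{\|\varphi\|^2},\qquad
\kappa=\inf_{\varphi\in V\setminus\{0\}}\frac{Q(\varphi)}{\|\varphi_{xx}\|^2}.
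\end{equation}
By \eqref{gn}, $Q(\varphi)\ge\frac\mu2\|\varphi_{xx}\|^2-C\|\varphi\|^2$. Together with Poincar\'e's inequality, this shows that $\kappa>0$ if and only if $\lambda_1>0$. Concentrated test functions give $\kappa\le\mu$, so that $\kappa=\mu$ when $\nu\ge0$ and $a\ge0$.

The following statement is standard; compare \cite[Theorem 2.1]{acs1}.

\begin{theorem}\label{wp}
For every $v\in C([-\tau,0];V)$, problem \eqref{P} has a unique mild solution $u\in C([-\tau,\infty);V)$. It belongs to $H^1(0,T;L^2)\cap L^2(0,T;D(A))$ for every $T>0$.
\end{theorem}

\begin{proof}
On $[0,\tau]$ the equation is linear. It reads $u_t+Au+bu_x=0$, where $b=\beta(v(\cdot-\tau))\in C([0,\tau];L^2)$ is known. The map $\varphi\mapsto b(t)\varphi_x$ is bounded from $V$ to $L^2$, and $\|e^{-tA}\|_{L^2\to V}\le Ct^{-1/2}$ for $t\le\tau$. Hence the weakly singular Volterra equation
\[
u(t)=e^{-tA}v(0)-\int_0^te^{-(t-s)A}b(s)u_x(s)\,ds
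\]
has a unique solution in $C([0,\tau];V)$, which depends continuously on $b$ and $v(0)$. Since $v(0)\in V$ and $bu_x\in L^2(0,\tau;L^2)$, expansion in eigenfunctions of $A$ gives the stated regularity. It also shows that $Q(u(t))$ is absolutely continuous with derivative $2\langle Au,u_t\rangle$. We then repeat the argument on $[\tau,2\tau]$, and so on.
\end{proof}

\section{Exponential stability}

We shall work with $y(t)=e^{\lambda_1t}u(t)$. Put
\[
B=A-\lambda_1,\qquad P(\varphi)=Q(\varphi)-\lambda_1\|\varphi\|^2\ge0,\qquad
\|\varphi\|_*^2=\|\varphi\|^2+P(\varphi).
\]
If $\kappa=1$ and $0<\lambda_1\le1$, then \eqref{gn} gives
\begin{equation}\label{star}
\|\varphi_{xx}\|^2\le Q(\varphi)\le\|\varphi\|_*^2\le\|\varphi\|^2+Q(\varphi),\qquad
\|\varphi_x\|,\ \|\varphi\|_\infty,\ \|\varphi_x\|_\infty\le\|\varphi\|_* .
\end{equation}
We begin with a linear lemma.

\begin{lemma}\label{lin}
Assume $\kappa=1$ and $0<\lambda_1\le1$. Let $y\in C([0,T];V)$ solve $y_t+By+by_x=0$, where $b\in C([0,T];L^2)$ and $\|b(t)\|\le1$. Then, almost everywhere,
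\begin{gather}
\frac d{dt}\|y\|^2+P(y)\le2\|b\|\|y\|^2,\label{l1}\\
\langle y_t,by_x\rangle=-\|y_t\|^2-\frac12\frac d{dt}P(y),\qquad
\|y_t\|^2+\frac d{dt}P(y)\le\|y\|_*^2.\label{l2}
\end{gather}
Moreover, there is an absolute constant $C_0\ge1$ such that, for $t\in[0,T]$,
\begin{equation}\label{l3}
\|y(t)\|_*\le C_0\|y(0)\|_*\ \text{ if }t\le1,\qquad
\|y(t)\|_*\le C_0\|y(t-1)\|\ \text{ if }t\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Multiplying by $y$ and using Young's inequality, we get
\[
\frac d{dt}\|y\|^2+2P(y)\le2\|b\|\|y\|^{5/4}\|y\|_*^{3/4}\le\|b\|\Big(2\|y\|^2+\frac34P(y)\Big),
\]
which implies \eqref{l1}. Multiplication by $y_t$ gives the identity in \eqref{l2}. The inequality in \eqref{l2} follows because $\|by_x\|\le\|y\|_*$.

Adding the two inequalities yields $\frac d{dt}\|y\|_*^2\le3\|y\|_*^2$, and hence the first part of \eqref{l3}. For $t\ge1$ it also yields $\|y(t)\|_*^2\le e^3\int_{t-1}^t\|y\|_*^2$. By \eqref{l1}, this integral is at most $C\|y(t-1)\|^2$.
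\end{proof}

When $\lambda_1>0$, let $\tau_*=\min\{\tau,1/\lambda_1\}$. We measure the history by
\[
R=\sup_{-\tau\le s\le0}\|v(s)\|\ \text{ if }\alpha=1,\qquad
R=\sup_{-\tau\le s\le0}\big(\|v(s)\|^2+\tau_*Q(v(s))\big)^{1/2}\ \text{ if }\alpha>1,
\]
and we introduce the dimensionless number
\begin{equation}\label{theta}
\theta=\kappa^{-(2+\alpha)/8}\,\tau_*^{(6-\alpha)/8}\,R^\alpha .
\end{equation}
Our main result is the following.

\begin{theorem}\label{main}
For each $\alpha\ge1$ there are $\theta_0,C>0$, depending only on $\alpha$, with the following property. Assume that $\lambda_1>0$, $v\in C([-\tau,0];V)$ and $\theta\le\theta_0$. Set $M=\sqrt\alpha\,\exp\big(C\theta(1+\lambda_1\tau)\big)$. Then the solution of \eqref{P} satisfies, for all $t\ge0$,
\begin{align}
\|u(t)\|&\le Me^{-\lambda_1t}\|v(0)\|,\label{d0}\\
\kappa\|u_{xx}(t)\|^2&\le CM^2e^{-2\lambda_1t}\big(Q(v(0))+\Lambda\|v(0)\|^2\big),\label{d2}
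\end{align}
where $\Lambda=\kappa^{-3/5}R^{8/5}$ if $\alpha=1$, and $\Lambda=1/\tau_*$ if $\alpha>1$. Moreover, as $t\to\infty$, $e^{\lambda_1t}u(t)$ converges in $L^2$ to an element of $\ker(A-\lambda_1)$.
\end{theorem}

\begin{proof}
Throughout, $C$ depends only on $\alpha$, and $\theta_0$ is taken small in terms of $\alpha$.

\step{1}{Normalization}
Let $h=(\kappa\tau_*)^{1/4}$ and replace $u(x,t)$ by $(\tau_*/h)^{1/\alpha}u(hx,\tau_*t)$. The new function solves a problem of the form \eqref{P}, and the numbers $\theta$ and $\lambda_1\tau$ are unchanged. We may therefore assume that
\[
\kappa=\tau_*=1,\qquad\theta=R^\alpha .
\]
Then either $\lambda_1=1<\tau$, or $\lambda_1\le1=\tau$.

Put $r=\|v(0)\|\le R$ and $K=2\sqrt\alpha$. If $r=0$, then $u(t)=0$ for $t\ge0$, so we assume $r>0$. With $b(t)=\beta(u(t-\tau))$, the function $y=e^{\lambda_1t}u$ solves
\[
y_t+By+g=0,\qquad g=by_x .
\]

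\step{2}{Control of the velocity}
We claim that if $\|u\|\le Kr$ on $[0,T]$, then
\begin{equation}\label{b}
\|b(t)\|\le CR^{\alpha-1}\|u(t-\tau)\|\quad\text{and}\quad\|b(t)\|\le C\theta\le\tfrac12\qquad\text{on }[0,T].
\end{equation}
For $\alpha=1$ this is immediate. Let $\alpha>1$, and suppose that $\|u\|_*\le C_0KR$ on $[-\tau,S]$ for some $S\in[0,T]$. This holds for $S=0$. By \eqref{star}, the bounds \eqref{b} then hold up to time $S'=\min\{S+\tau,T\}$. Now \eqref{l3} and the assumption $\|u\|\le Kr$ give $\|u\|_*\le C_0KR$ on $[-\tau,S']$. Finitely many repetitions prove the claim.

\step{3}{The case $\lambda_1=1<\tau$}
As long as $\|u\|\le Kr$, inequalities \eqref{l1} and \eqref{b} give $\|u(t)\|\le re^{-t/2}$. By continuity this holds for all $t\ge0$. Hence $\int_0^\infty\|b\|\le C\theta(1+\tau)$, and a second use of \eqref{l1} proves \eqref{d0}.

\step{4}{The case $\lambda_1\le1=\tau$: the Lyapunov functional}
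Let
\[
T=\sup\{S\ge0:\ \|y\|\le Kr\text{ on }[0,S]\}.
\]
Step 2 and Lemma \ref{lin} apply up to time $T$. We write $P(t)$ for $P(y(t))$. By \eqref{l1},
\begin{equation}\label{start}
\|y(t)\|^2+\int_0^tP\le(1+C\theta)r^2,\qquad0\le t\le\min\{3,T\}.
\end{equation}
In particular $T>3$. From \eqref{l3} and \eqref{l2} we obtain
\begin{equation}\label{smooth}
\|y(t)\|_*\le Cr\quad(1\le t<T),\qquad\int_1^3\|y_t\|^2\le Cr^2 .
\end{equation}

Let $\psi(t)=e^{-\alpha\lambda_1(t-1)}$, so that $g(t)=\psi(t)\beta(y(t-1))y_x(t)$ for $t\ge1$. Define
\[
f(t)=\psi(t)\beta(y(t))y_x(t),\qquad w(t)=y(t)-y(t-1),\qquad J(t)=\int_{t-1}^t\|y_t\|^2 .
\]
Then $\|w\|^2\le J$, and $\langle f,y\rangle=0$ by the boundary conditions.

For real numbers with $|\xi|,|\zeta|\le m$ we have
\begin{equation}\label{taylor}
\big|\xi(\beta(\xi)-\beta(\zeta))-\alpha\beta(\xi)(\xi-\zeta)\big|\le Cm^{\alpha-1}|\xi-\zeta|^2 .
\end{equation}
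Indeed, if $|\xi-\zeta|\le|\xi|/2$, this follows from Taylor's formula and $\xi\beta'(\xi)=\alpha\beta(\xi)$. Otherwise $|\xi|,|\zeta|\le3|\xi-\zeta|$, and each term on the left obeys the bound.

Let $3\le t<T$. By \eqref{taylor}, \eqref{smooth} and \eqref{star},
\begin{equation}\label{en}
\frac12\frac d{dt}\|y\|^2+P=\langle f-g,y\rangle\le\alpha\langle w,f\rangle+C\theta J .
\end{equation}
We write $w(t)=\int_{t-1}^ty_t(s)\,ds$ and compare $f(t)$ with $g(s)$. The identity in \eqref{l2} gives
\begin{equation}\label{key}
\langle w(t),f(t)\rangle=-J(t)-\frac12\big(P(t)-P(t-1)\big)+\int_{t-1}^t\langle y_t(s),f(t)-g(s)\rangle\,ds .
\end{equation}
Accordingly, we set
\[
E(t)=\|y(t)\|^2+\alpha\int_{t-1}^tP(s)\,ds .
\]
Then \eqref{en} and \eqref{key} yield
\begin{equation}\label{E}
E'+2P+2\alpha J\le C\theta J+2\alpha\int_{t-1}^t\|y_t(s)\|\,\|f(t)-g(s)\|\,ds .
\end{equation}

\step{5}{Estimate of the remainder}
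For $s\in[t-1,t]$ we have
\begin{align*}
f(t)-g(s)={}&\big(\psi(t)-\psi(s)\big)\beta(y(t))y_x(t)
+\psi(s)\big(\beta(y(t))-\beta(y(s-1))\big)y_x(t)\\
&+\psi(s)\beta(y(s-1))\big(y_x(t)-y_x(s)\big).
\end{align*}
All times occurring here are at least $1$, so \eqref{smooth} applies. Also $\psi(s)\le1$, $|\psi(t)-\psi(s)|\le C\lambda_1\psi(t)$, and
\begin{gather*}
\|y(t)-y(s-1)\|\le J(t)^{1/2}+J(t-1)^{1/2},\\
\|y_x(t)-y_x(s)\|\le\|y(t)-y(s)\|_*\le J(t)^{1/2}+P(t)^{1/2}+P(s)^{1/2}.
\end{gather*}
Since $r^\alpha\le\theta$, it follows that
\[
\|f(t)-g(s)\|\le C\theta\Big(\lambda_1\psi(t)r+J(t)^{1/2}+J(t-1)^{1/2}+P(t)^{1/2}+P(s)^{1/2}\Big).
\]
Inserting this into \eqref{E}, we find
\[
E'+2P+2\alpha J\le C\theta\Big(\lambda_1^2\psi(t)^2r^2+J(t)+J(t-1)+P(t)+\int_{t-1}^tP\Big).
\]

We integrate over $[3,t]$. Note that $\int_3^\infty\lambda_1^2\psi^2\le1$, and that $\int_2^3(J+P)\le Cr^2$ by \eqref{start} and \eqref{smooth}. Therefore
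\[
E(t)+(2-C\theta)\int_3^t(P+J)\le E(3)+C\theta r^2 .
\]
By \eqref{start}, $E(3)\le\alpha(1+C\theta)r^2$. For small $\theta_0$ we conclude that
\[
\|y(t)\|^2\le\alpha(1+C\theta)r^2\le\tfrac12K^2r^2,\qquad0\le t<T.
\]
Hence $T=\infty$, and \eqref{d0} is proved.

\step{6}{The $H^2$ estimate and the limit}
In both cases we have shown that $\|u\|\le Kr$ on $[0,\infty)$, so \eqref{b} holds for all times. By \eqref{l3} and \eqref{d0},
\[
Q(y(t))\le\|y(t)\|_*^2\le C_0^2M^2\big(Q(v(0))+r^2\big).
\]
In the original variables this gives \eqref{d2} with $\Lambda=1/\tau_*$.

If $\alpha=1$, then $\|b\|\le2R$ in the original variables. Rescale as in Step 1, with
\[
t_0=\min\{1/\lambda_1,\ \kappa^{3/5}(2R)^{-8/5}\}
\]
in place of $\tau_*$. The hypotheses of Lemma \ref{lin} hold again, so \eqref{d2} is valid with $1/t_0$ in place of $\Lambda$. Since $\lambda_1\|v(0)\|^2\le Q(v(0))$, the stated form follows.

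Finally, \eqref{b} and \eqref{d0} give $\int_0^\infty\|g\|\le\sup_t\|y(t)\|_*\int_0^\infty\|b\|<\infty$. The semigroup $e^{-tB}$ converges strongly to the orthogonal projection $\Pi_1$ onto $\ker B$. By Duhamel's formula and dominated convergence,
\begin{equation}\label{limit}
\lim_{t\to\infty}y(t)=\Pi_1\Big(v(0)-\int_0^\infty g(s)\,ds\Big).
\end{equation}
This completes the proof.
\end{proof}

\begin{remark}\label{rem}
(i) For $\alpha=1$, the condition $\theta\le\theta_0$ is \eqref{crit}. For $1\le\alpha<6$ and any $D>0$, it holds for all histories with $\sup_s\|v_{xx}(s)\|\le D$ once $\tau$ is small enough. For $\alpha\ge6$ it is a smallness condition on the data.

(ii) The rate $\lambda_1$ is attained. Let $\phi_1$ be a first eigenfunction and $v(s)\equiv\delta\phi_1$. As $\delta\to0^+$, Step 6 gives $\int_0^\infty\|g\|=O(\delta^{1+\alpha})$. The limit \eqref{limit} is then $\delta\phi_1+O(\delta^{1+\alpha})$, which is nonzero.

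(iii) The assumption $\lambda_1>0$ is necessary, whatever the delay. For the same data, the continuous dependence in the proof of Theorem \ref{wp} gives $u(t)/\delta\to e^{-\lambda_1t}\phi_1$ for each $t$, regardless of the sign of $\lambda_1$. Thus a bound $\|u(t)\|\le Ce^{-\omega t}\sup_s\|v_{xx}(s)\|$ for all small data forces $\lambda_1\ge\omega$.
\end{remark}

\section{Optimality results}

In this section $\alpha=1$. Both constructions take place on a small length scale $h$. We set
\begin{equation}\label{scale}
u(x,t)=\mu h^{-3}\,\tilde u\Big(\frac{x-\ell/2}h,\frac{\mu t}{h^4}\Big).
\end{equation}
Then $\tilde u$ solves \eqref{P} on $I_h=(-\frac\ell{2h},\frac\ell{2h})$ with
\[
\tilde\mu=1,\qquad\tilde\nu=\nu h^2/\mu,\qquad\tilde a(x)=h^4a(\ell/2+hx)/\mu,\qquad\tilde\tau=\mu\tau/h^4 .
\]
We have $\|u\|=\mu h^{-5/2}\|\tilde u\|$ and $\kappa=\mu\tilde\kappa$, while $\theta$ and $\lambda_1\tau$ are unchanged. The rescaled operator is denoted by $\tilde A$.

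We equip $H^2(\R)$ with the squared norm $N(\varphi)=\int_\R((\varphi'')^2+4\varphi^2)$. As $h\to0$, the spaces $V_h=H_0^2(I_h)$ increase to a dense subspace of $H^2(\R)$. The Green function of $\partial_x^4+4$ on $\R$ is
\[
G=\tfrac18\Gamma,\qquad\Gamma(x)=e^{-|x|}(\cos x+\sin|x|).
\]
Thus $\varphi(d)$ is the $N$-inner product of $\varphi$ with $G(\cdot-d)$. We note that
\[
\Gamma'(x)=-2e^{-|x|}\sin x,\qquad\Gamma''(x)=-2e^{-|x|}(\cos x-\sin|x|).
\]

\subsection{Transient growth for arbitrary coefficients}

\begin{theorem}\label{grow}
There is an absolute constant $c_0>0$ with the following property. Given $\ell,\mu,\nu,a$, there is $R_0$ such that, for all $R\ge R_0$ and $\tau>0$, some history $v\in C([-\tau,0];V)$ with $\sup_s\|v(s)\|=\|v(0)\|=R$ gives
\[
u(t)=\exp\big(c_0\mu^{-3/5}R^{8/5}t\big)\,v(0),\qquad0\le t\le\tau/2 .
\]
\end{theorem}

\begin{proof}
Fix a nonzero smooth even function $\rho\ge0$ supported in $\{\frac18\le|x|\le\frac14\}$, and put $\phi=G*\rho$. Since $G''<0$ on $[-\frac12,\frac12]$, we have $\phi''<0$ on $[-\frac14,\frac14]$. As $\phi'(0)=0$, the derivative $\phi'$ has no zero on $\operatorname{supp}\rho$. Let $L=1+\|\rho/\phi'\|$.

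As $h\to0$, the form of $\tilde A+4$ equals $(1+o(1))N$, uniformly on $V_h$. Hence $\phi_h=(\tilde A+4)^{-1}\rho$ differs by $o(1)$ from the $N$-orthogonal projection of $\phi$ onto $V_h$. So $\phi_h\to\phi$ in $H^2(\R)$, and therefore in $C^1$. For small $h$, the function $b_h=-\rho/\phi_h'$, extended by zero outside $\operatorname{supp}\rho$, is thus well defined. It belongs to $V_h$ because $\phi_h\in H^4(I_h)$, and
\[
\|b_h\|\le L,\qquad\tilde A\phi_h+b_h\phi_h'=-4\phi_h .
\]

Take $\tilde v=b_h$ on $[-\tilde\tau,-\tilde\tau/2]$ and $\tilde v(0)=L\phi_h/\|\phi_h\|$, and interpolate linearly in between. By uniqueness, $\tilde u(t)=e^{4t}\tilde v(0)$ on $[0,\tilde\tau/2]$. Now choose $h$ so that $R=L\mu h^{-5/2}$. In the original variables the growth rate is $4\mu h^{-4}=4L^{-8/5}\mu^{-3/5}R^{8/5}$.
\end{proof}

\begin{corollary}\label{cor}
Assume $\lambda_1>0$. Let $\hat\tau(R)$ be the supremum of all $T$ such that
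\[
\|u(t)\|\le2e^{-\lambda_1t}\|v(0)\|,\qquad t\ge0,
\]
holds whenever $\tau\le T$ and $\sup_s\|v(s)\|\le R$. There are absolute constants $c,C>0$ such that, for all sufficiently large $R$,
\[
c\,\kappa^{3/5}R^{-8/5}\le\hat\tau(R)\le C\mu^{3/5}R^{-8/5}.
\]
\end{corollary}

\begin{proof}
If $\tau\le c\kappa^{3/5}R^{-8/5}$ and $R$ is large, then $\lambda_1\tau\le1$ and $\theta\le c^{5/8}$. For small $c$, Theorem \ref{main} applies with $M\le2$. The upper bound follows from Theorem \ref{grow} at $t=\tau/2$.
\end{proof}

For $\nu\ge0$ and $a\ge0$, which includes the setting of \cite{acs1}, the two bounds differ only by an absolute factor.

\subsection{Periodic solutions for a sign-changing coefficient}

\begin{theorem}\label{per}
There are absolute constants $c_1,\theta_1>0$ with the following property. For all $\ell,\mu,\tau>0$ and $\nu\in\R$, there is a sign-changing $a\in C^\infty([0,\ell])$ such that $\kappa\ge c_1\mu$, and hence $\lambda_1>0$, while \eqref{P} has a nonzero time-periodic solution with $\theta\le\theta_1$. If $\tau$ is small enough in terms of $\ell,\mu,\nu$, one can also arrange that $\tau_*=\tau$.
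\end{theorem}

\begin{proof}
We first produce a double lowest eigenvalue by a variational argument of Birman--Schwinger type. We then perform a Lyapunov--Schmidt reduction. We use the variables \eqref{scale}, with $h$ small in terms of $\ell,\mu,\nu$. The constants $c,C$ are absolute.

\step{1}{A double eigenvalue}
Let $\chi_h\ge0$ be a smooth even function of integral one supported in $[-h,h]$. Put
\[
W_{h,d}=\chi_h(\cdot-d)+\chi_h(\cdot+d),\qquad N_h(\varphi)=N(\varphi)+\tilde\nu\|\varphi'\|^2 .
\]
Uniformly in $\varphi$ and $d$,
\[
N_h(\varphi)=(1+o(1))N(\varphi),\qquad\int W_{h,d}\,\varphi^2=\varphi(d)^2+\varphi(-d)^2+o(1)N(\varphi).
\]
Let $m_h^+(d)$ and $m_h^-(d)$ be the maxima of $\int W_{h,d}\,\varphi^2/N_h(\varphi)$ over the nonzero even and odd elements of $V_h$, respectively. They are attained by compactness and are continuous in $d$. The Cauchy--Schwarz inequality for $N$ and density give
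\[
m_h^\pm(d)\to G(0)\pm G(2d),
\]
locally uniformly in $d>0$. The function $G$ changes sign at $3\pi/4$. By the intermediate value theorem there are $d_h\to d_0=3\pi/8$ such that $m_h^+(d_h)=m_h^-(d_h)=:1/k_h$. Moreover $k_h\to8$.

Consider the clamped operator
\[
A_0=\partial_x^4-\tilde\nu\partial_x^2+4-k_hW_{h,d_h}
\]
on $I_h$, and let $Q_0$ be its form. Even and odd parts decouple, so $Q_0\ge0$. The even and odd maximizers $e_1,e_2$, normalized in $L^2$, therefore lie in $\ker A_0$.

Put $G_\pm=G(\cdot-d_0)\pm G(\cdot+d_0)$. The two functions $\sqrt8\,G(\cdot\pm d_0)$ are $N$-orthonormal, so
\begin{equation}\label{dist}
Q_0(\varphi)=\operatorname{dist}_N\big(\varphi,\operatorname{span}\{G_+,G_-\}\big)^2+o(1)N(\varphi),\qquad\varphi\in V_h .
\end{equation}
After a choice of signs, it follows that $e_1\to G_+/\|G_+\|$ and $e_2\to G_-/\|G_-\|$ in $H^2(\R)$.

Let $\Pi$ be the $L^2$-orthogonal projection onto $\{e_1,e_2\}^\perp$. It is bounded on $V_h$, uniformly in $h$. If $\varphi=\Pi\varphi$, then $\varphi=\Pi(\varphi-e)$ for every $e\in\operatorname{span}\{e_1,e_2\}$. So the squared $N$-distance from $\varphi$ to this span is at least $cN(\varphi)$. By \eqref{dist}, $Q_0\ge cN$ on $\Pi V_h$ for small $h$. The spectral theorem now gives
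\begin{equation}\label{gap}
\|e^{-tA_0}\Pi\|_{L^2\to H^2}\le Ct^{-1/2}e^{-ct},\qquad t>0 .
\end{equation}

\step{2}{The two modes interact}
We claim that $\gamma=\int e_1e_1'e_2$ satisfies $c\le|\gamma|\le C$. By the convergence just proved, it suffices to show that $\int G_+G_+'G_-\ne0$. With $D=3\pi/4$, expanding the product and translating gives
\[
\int_\R G_+G_+'G_-=-\frac1{128}\int_0^\infty\big(\Gamma(x-D)^2-\Gamma(x+D)^2\big)e^{-x}\sin x\,dx .
\]
The function $\Gamma(x-D)^2e^{-x}\sin x$ is nonnegative on $[0,\pi]$, and it is at least $\sqrt2e^{-5\pi/4}$ on $[\pi/2,3\pi/4]$. Since $\Gamma(x)^2\le2e^{-2|x|}$ and $|\sin x|\le|x-\pi|$, its integral over $[\pi,\infty)$ has modulus at most $\frac29e^{-3\pi/2}$. The term containing $\Gamma(x+D)^2$ contributes at most $\frac23e^{-3\pi/2}$ in modulus. The claim follows from
\[
\tfrac{\sqrt2\,\pi}4e^{-5\pi/4}>\tfrac89e^{-3\pi/2}.
\]

\step{3}{Reduction to two delay equations}
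Let $\varepsilon\in(0,1)$ be a small absolute constant, to be fixed in Step 4. Choose
\[
\tilde a=4-k_hW_{h,d_h}+\varepsilon .
\]
This function changes sign for small $h$. We have $\tilde A=A_0+\varepsilon$, so $\tilde\lambda_1=\varepsilon$, and $\tilde\kappa\ge c\varepsilon$ by Step 1.

We take $h$ so small that $\tilde\tau\ge4\pi\varepsilon^{-2/3}$. Let $n=\lceil\tilde\tau\varepsilon^{2/3}/(2\pi)\rceil$. For an unknown $\sigma\in(0,2\pi)$, set
\[
\omega=\frac{\sigma+2\pi n}{\tilde\tau}\in[\varepsilon^{2/3},2\varepsilon^{2/3}],\qquad
\eta=\frac\varepsilon\omega\in[\tfrac12\varepsilon^{1/3},\varepsilon^{1/3}].
\]
We seek $\tilde u(t)=\omega U(\omega t)$, where $U=U(s)$ is defined on $\T=\R/2\pi\mathbb Z$. A dot denotes $d/ds$, and $U^\sigma(s)=U(s-\sigma)$. The equation becomes
\begin{equation}\label{U}
\dot U+(\omega^{-1}A_0+\eta)U+U^\sigma U_x=0 .
\end{equation}

Write $U=\gamma^{-1}(\sqrt\eta\,q\,e_1-p\,e_2)+z$ with $z=\Pi z$, where $p,q\in C(\T)$ and $|p|,|q|\le3$. The $\Pi$-component of \eqref{U} holds in the mild sense if
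\[
z(s)=-\int_0^\infty e^{-t(\omega^{-1}A_0+\eta)}\,\Pi(U^\sigma U_x)(s-t)\,dt .
\]
By \eqref{gap}, the integral operator has norm at most $C\omega$ from $C(\T;L^2)$ to $C(\T;V_h)$. For small $\varepsilon$, the contraction principle gives a unique solution $z$ in the unit ball of $C(\T;\Pi V_h)$, and its norm is at most $C\omega$. For fixed $z$, the right-hand side is continuous in $(p,q,\sigma)\in C(\T)^2\times(0,2\pi)$. Hence so is the fixed point.

By parity and integration by parts, the only nonzero integrals $\int e_ie_j'e_k$ are
\[
\int e_1e_1'e_2=\int e_2e_1'e_1=\gamma,\qquad\int e_1e_2'e_1=-2\gamma .
\]
The terms of $U^\sigma U_x$ involving $z$ are $O(\omega)$ in $L^2$. The two remaining components of \eqref{U} are therefore
\begin{equation}\label{pq}
\dot p=\eta\,(qq^\sigma-p+r_1),\qquad\dot q=p^\sigma q-2pq^\sigma+r_2 .
\end{equation}
Here $r_1,r_2\in C(\T)$ depend continuously on $(p,q,\sigma)$ in the same sense, and
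\[
\|r_1\|_\infty\le C\omega/\eta\le C\varepsilon^{1/3},\qquad
\|r_2\|_\infty\le C(\eta+\omega/\sqrt\eta)\le C\varepsilon^{1/3}.
\]

\step{4}{Solution of the reduced system}
A bar denotes the mean over $\T$. Let $Z=qq^\sigma-p+r_1$. Taking means shows that $\dot p=\eta Z$ is equivalent to $\dot p-\overline Z=\eta(Z-\overline Z)$. Thus \eqref{pq} is the equation $F=H$, where
\[
F(p,q,\sigma)=\big(\dot p+\overline{p-qq^\sigma},\ \dot q-p^\sigma q+2pq^\sigma\big),\qquad
H(p,q,\sigma)=\big(\overline{r_1}+\eta(Z-\overline Z),\ r_2\big).
\]
The map $F$ contains no parameter. It is of class $C^1$ from
\[
X=H^1(\T)\times\{q\in H^1(\T):\overline{q\sin s}=0\}\times\R
\]
to $L^2(\T)^2$, because $(q,\sigma)\mapsto q^\sigma$ is $C^1$ from $H^1\times\R$ to $L^2$. It vanishes at
\[
x_0=(p_0,\ q_0\cos s,\ \pi/3),\qquad p_0=1/\sqrt3,\quad q_0=2\sqrt{p_0}.
\]

The derivative $DF(x_0)$ is a compact perturbation of $(p,q,\sigma)\mapsto(\dot p,\dot q)$, so it is Fredholm of index zero. Let $(p_1,q_1,\sigma_1)$ belong to its kernel. The first component shows that $p_1$ is constant. The second reads
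\[
\dot q_1-p_0q_1+2p_0q_1(\cdot-\pi/3)=-q_0\big(\sqrt3\,p_1\sin s+2p_0\sigma_1\sin(s-\pi/3)\big).
\]
The operator on the left has Fourier multiplier $ij-p_0+2p_0e^{-ij\pi/3}$, $j\in\mathbb Z$. It vanishes for $j=\pm1$, equals $p_0$ for $j=0$, and is nonzero for $|j|\ge2$ since $3p_0<2$. The right-hand side contains only the modes $j=\pm1$, so both sides vanish. Hence $p_1=\sigma_1=0$ and $q_1=\delta\cos s$ for some $\delta\in\R$. The first component now gives $\delta q_0\cos(\pi/3)=0$, so $\delta=0$. Thus $DF(x_0)$ is invertible, and $F$ has a local inverse near $x_0$.

Fix a small closed ball $\mathcal B\subset X$ centred at $x_0$ on which $p\not\equiv0$, $|p|,|q|\le3$ and $0<\sigma<2\pi$. On $\mathcal B$, the map $H$ is continuous and bounded by $C\varepsilon^{1/3}$. It is also compact, since $H^1(\T)$ embeds compactly in $C(\T)$. We fix $\varepsilon\le(4\pi)^{-3}$ so small that $F^{-1}\circ H$ maps $\mathcal B$ into itself. Schauder's fixed point theorem then gives a solution of \eqref{pq}, and hence a nonzero periodic solution of \eqref{P}.

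For this solution $\sup_t\|\tilde u(t)\|\le C$. Since $\tilde\tau_*\le1/\varepsilon$ and $\tilde\kappa\ge c\varepsilon$, we obtain $\theta\le C/\varepsilon=:\theta_1$ and $\kappa\ge c\varepsilon\mu=:c_1\mu$. Finally, if $\tau$ is small, we may choose $h$ so that $\tilde\tau=4\pi\varepsilon^{-2/3}$. Then $\lambda_1\tau=4\pi\varepsilon^{1/3}\le1$, that is, $\tau_*=\tau$.
\end{proof}

\section{Conclusion}

When $\lambda_1>0$, smallness of the single number \eqref{theta} forces the solution of \eqref{P} to decay at the rate of the linear equation. For $\alpha=1$, with data measured in $L^2$, this allows delays of order $R^{-8/5}$. This order is optimal for uniform decay, for all coefficients with $\lambda_1>0$. It is also optimal for mere convergence to zero if $a$ may change sign and depend on the delay.

Two questions are not settled here. The first is whether a solution can fail to decay when $\nu\ge0$ and $a\ge0$; in that class we have proved only transient growth. The second is the behaviour of large solutions when $\alpha\ge6$.

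\end{document}
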